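\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{examp}{Examples}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Conditional Coverage in Synthetic Controls\\ with Staggered Treatment Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
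The prediction intervals of Cattaneo, Feng, Palomba and Titiunik have coverage $1-\alpha$ given the donor outcomes, up to a small error, except on a set of donor paths of probability $\pi$. We determine how the shortest possible length under such a guarantee depends on $\pi$ and on the adoption schedule. We work in a Gaussian case of their cointegrated model, with independent random-walk donors, simplex weights and known variances. Adoption dates are of the same order as the number $T_0$ of pre-treatment periods, and horizons and cohort sizes are bounded in terms of $T_0$. For large donor pools and small $\pi$, our lower and upper bounds match up to constants. The in-sample part of the optimal length grows like $\sqrt{\log(1/\pi)}$, and at $\pi=0$ fitting weights does not improve its order at all. The schedule enters through an effective number of cohorts $B$, which is worth as much as multiplying $T_0$ by $B$. For every $\pi\le1/10$ and every pool of at least five donors whose size lies outside $(T_0/6,20T_0)$, a single formula gives the optimal length up to a logarithmic factor.
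\end{abstract}

\section{Introduction}

Synthetic control (SC) methods, which go back to Abadie and Gardeazabal (2003), predict the untreated path of a treated unit by a weighted average of donors. Cattaneo, Feng, Palomba and Titiunik (2022), henceforth CFPT, attach prediction intervals to these predictions when several units adopt at different dates. Their guarantee for a predictand $\tau$ has two levels:
\begin{equation}\label{eq:valid}
\P\Big\{\P\big[\tau\in\cI\mid\cH\big]\ge1-\alpha\Big\}\ge1-\pi,
\end{equation}
where $\cH$ collects the donor outcomes. The user picks $\alpha$. The number $\pi$ is an output of their analysis, and in their cointegrated model it is at best of order $1/T_0$. They do not study length. This paper asks how short any interval satisfying \eqref{eq:valid} can be, in a Gaussian special case of that model (Assumptions \ref{a:dgp} and \ref{a:size}).

Our first finding is that $\pi$ has a price. Suppose there are $J_0$ donors and $J_1$ treated units, and that $\tau$ averages over the units and over the last $L$ of the first $K$ post-adoption periods. When the donor pool is large and $\pi$ is small, with $\log(1/\pi)\le T_0^{2/3}$, the optimal length has exact order
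\begin{equation}\label{eq:headline}
\frac1{\sqrt{J_1L}}+\sqrt{K\log(1/\pi)}\,\Big(\frac{\log J_0}{T_0\,B\,\sqrt{J_1}}\Big)^{1/3}.
\end{equation}
The lower bound holds even at $\alpha=1/4$. At $\pi=0$, and with a larger pool, the order is $\sqrt{K\log J_0}$, which does not decrease with $T_0$ or $J_1$. The exceptional set in \eqref{eq:valid} is therefore necessary if the fitted weights are to shorten the interval.

Our second finding concerns the schedule. In \eqref{eq:headline}, $B=(\sum_b\rho_b^{5/3})^{-3/2}$, where $\rho_b$ is the share of treated units that adopt in the $b$-th calendar window of width about $K/4$. Under simultaneous adoption $B=1$, and the second term decreases only like $J_1^{-1/6}$. With one unit per window $B=J_1$, and it decreases like $J_1^{-1/2}$. We attain the bound by refitting the weights for each calendar date, pooling the units exposed to that date's shock.

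Our third finding covers small and intermediate pools. Each cohort can be handled by unconstrained least squares, by pooled SC, or by no fit at all. Unless $J_0$ is within a constant factor of $T_0$, no interval improves on the best such assignment by more than a logarithmic factor. In particular, no partial debiasing of the SC weights removes the price of $\pi$ by more than that factor.

\subsection{Related Literature}

The guarantee \eqref{eq:valid} was brought to synthetic controls by Cattaneo, Feng and Titiunik (2021), following Vovk (2012). Pooled fits for staggered designs are due to Ben-Michael, Feller and Rothstein (2022), and our differencing against recent pre-treatment outcomes resembles Arkhangelsky et al.\ (2021). Spruk (2026) constructs honest SC intervals under restrictions on the drift of the prediction error. Wijler (2022) and Mei and Shi (2024) give upper bounds for the lasso with many unit-root regressors. We know of no published lower bound on length in terms of $\pi$ or of the adoption schedule.

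In regression, the two ends of the range of $\pi$ have been studied separately. Coverage for a fixed design is governed by a modulus of continuity (Donoho, 1994; Armstrong and Koles\'ar, 2018). Cai and Guo (2017) find minimax lengths for unconditional coverage with an i.i.d.\ random design. Lei and Wasserman (2014) and Barber et al.\ (2021) prove limits on conditional coverage that come from the absence of distributional assumptions, whereas our model is Gaussian and correctly specified. Ma, Verchand and Samworth (2024) give lower bounds in terms of one tail probability over all the randomness. Here $\pi$ refers to the design alone, and for small pools it has no effect on the rate beyond logarithms.

Our proofs borrow several tools. Theorem \ref{thm:sharp} uses the second-moment method for sparse regression (Ingster, Tsybakov and Verzelen, 2010), with a variance-matched null as in Reeves, Xu and Zadik (2019). Theorem \ref{thm:all} uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We apply it to cumulants, so that a cheap reweighting of a sparse nonnegative prior imitates a dense translation of the weights.

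\subsection{Paper Organization}

Section \ref{sec:frame} sets out the model. Section \ref{sec:uq} constructs the interval and states the main special cases. Section \ref{sec:theory} gives the general theorems, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Basic Framework}\label{sec:frame}

We observe $J_0$ never-treated donors and $J_1$ treated units in periods $1,\dots,T$. Unit $i$ adopts at a nonrandom date $T_i$, and $T_0=\min_iT_i-1$. The vector of donor outcomes is $X_t\in\R^{J_0}$, and $\cH=\sigma(X_1,\dots,X_T)$. The untreated outcome $Y_{it}(\infty)$ is observed for $t<T_i$, and the treated outcome $Y_{it}(T_i)$ afterwards. Let $\cW=\{w\in\R_+^{J_0}:\|w\|_1=1\}$.

\begin{assumption}[Data generating process]\label{a:dgp}
$X_t=v_1+\dots+v_t$ and $Y_{it}(\infty)=X_t'w^{[i]}+u_{it}$. All coordinates of all the $v_t$ and all the $u_{it}$ are independent $\N(0,1)$. The weights $w=(w^{[1]},\dots,w^{[J_1]})\in\cW^{J_1}$ are nonrandom and unknown. The treated outcomes are unrestricted.
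\end{assumption}

This is a special case of Assumption 1 in CFPT. Our lower bounds therefore apply to any interval that is valid over a larger model containing it. For integers $1\le L\le K$, let $\mathcal K=\{K-L,\dots,K-1\}$ and define
\[
\tau=\frac1{J_1L}\sum_{i=1}^{J_1}\sum_{k\in\mathcal K}Y_{i(T_i+k)}(T_i)-\theta,
\qquad
\theta=\frac1{J_1L}\sum_{i=1}^{J_1}\sum_{k\in\mathcal K}Y_{i(T_i+k)}(\infty).
\]

\begin{examp}
The four predictands of CFPT have this form. The time-specific unit-specific one (TSUS) has $J_1=L=1$. The time-averaged unit-specific one (TAUS) has $J_1=1$ and $L=K$. The time-specific unit-averaged one (TSUA) has $L=1$. The time-averaged unit-averaged one (TAUA) has $K=L+1$.
\end{examp}

An interval for $\theta$ gives an interval for $\tau$ of the same length and coverage. The converse follows by setting the treated outcomes to zero. We therefore consider intervals $\cI$ for $\theta$ that depend on the donors and on all pre-treatment outcomes. Such an interval is \emph{$(\alpha,\pi)$-valid} if \eqref{eq:valid}, with $\theta$ in place of $\tau$, holds for every $w\in\cW^{J_1}$. The optimal length is
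\[
\cL(\alpha,\pi)=\inf_{\cI\ (\alpha,\pi)\text{-valid}}\ \sup_{w\in\cW^{J_1}}\E_w|\cI|.
\]
Throughout, $\alpha\in(0,1/4]$, $\pi\in[0,1/10]$ and $p=\log(1/\pi)\in(2,\infty]$.

Let $h=\lceil K/4\rceil$. \emph{Cohort} $b$ is the set $\cE_b=\{i:T_0+(b-1)h<T_i\le T_0+bh\}$, and the index $b$ always ranges over nonempty cohorts. Define
\[
n_b=|\cE_b|,\qquad \rho_b=\frac{n_b}{J_1},\qquad
o_b=\frac{J_0}{T_0\sqrt{n_b}},\qquad
r_b=\Big(\frac{\log J_0}{T_0\sqrt{n_b}}\Big)^{1/3}.
\]
The numbers $o_b$ and $r_b$ bound, up to constants, the errors with which least squares and SC recover a cohort's average weight vector.

\begin{assumption}[Sample sizes]\label{a:size}
$J_0\ge5$, $K\le T_0/2$, $\max_iT_i+K-1\le T\le2T_0$, and $\max_bn_b\le T_0/\log J_0$.
\end{assumption}

\section{Uncertainty Quantification}\label{sec:uq}

Difference each post-treatment outcome against its value $K$ periods earlier. Put
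\[
A=\frac1{J_1L}\sum_i\sum_{k\in\mathcal K}Y_{i(T_i+k-K)}(\infty),\qquad
\omega_{it}=\frac{|\{k\in\mathcal K:T_i+k-K<t\le T_i+k\}|}{L},
\]
and $d_i=\sum_t\omega_{it}v_t$. Both $A$ and the $d_i$ are observed, and
\begin{equation}\label{eq:decomp}
\theta-A=\frac1{J_1}\sum_id_i'w^{[i]}+\bar u,\qquad \bar u\mid\cH\sim\N\Big(0,\frac2{J_1L}\Big).
\end{equation}
Note that $0\le\omega_{it}\le1$ and $\sum_t\omega_{it}=K$. Also, $\omega_{it}\neq0$ only if $|t-T_i|<K$, which implies $t>T_0/2$. All weights are fitted on the first $\lfloor T_0/2\rfloor$ periods, whose donor matrix we denote by $\mathbf X$.

\subsection{Algorithmic Implementation}

\noindent\textbf{Step 1: Assignment.} Partition the cohorts into classes $\cB_1,\cB_2,\cB_3$ so as to minimize
\begin{equation}\label{eq:partition}
\Big(\sum_{b\in\cB_1}\rho_b^2o_b^2\Big)^{1/2}+\Big(p\sum_{b\in\cB_2}\rho_b^2r_b^2\Big)^{1/2}+\sqrt{\log J_0}\sum_{b\in\cB_3}\rho_b .
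\end{equation}
We require $\cB_1=\emptyset$ if $J_0>T_0/6$, and $\cB_2=\emptyset$ if $\pi=0$. Empty classes contribute zero, here and below. Let $\cE^1,\cE^2,\cE^3$ be the corresponding sets of units.

\medskip\noindent\textbf{Step 2: Weights.} For $i\in\cE^1$, let $\widehat w^{[i]}$ be the unconstrained least squares coefficient. For each date $t$ with $\mu_t:=\sum_{i\in\cE^2}\omega_{it}>0$, let $\widehat w_t$ be a least squares fit over $\cW$ to the pooled series $s\mapsto\sum_{i\in\cE^2}\omega_{it}Y_{is}(\infty)/\mu_t$. This series has noise variance $\varsigma_t^2=\sum_{i\in\cE^2}\omega_{it}^2/\mu_t^2$. Set
\[
\widehat\theta=A+\frac1{J_1}\sum_{i\in\cE^1}d_i'\widehat w^{[i]}+\frac1{J_1}\sum_t\mu_t\,v_t'\widehat w_t .
\]

\noindent\textbf{Step 3: In-sample uncertainty.} Like CFPT, we simulate the basic inequality. We use it to bound the Euclidean error of the weights, where they bound the prediction error itself. Define
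\[
\Gamma(u)=\sup\big\{\|\delta\|_2^2:\|\delta\|_1\le2,\ \|\mathbf X\delta\|_2^2\le2u'\mathbf X\delta\big\}.
\]
With $z$ an independent standard normal vector, set
\[
M_1^2=\frac1{J_1^2}\sum_{i\in\cE^1}d_i'(\mathbf X'\mathbf X)^{-1}d_i,\quad
M_2^2=\frac{4p}{J_1^2}\sum_t\mu_t^2\,\E[\Gamma(\varsigma_tz)\mid\mathbf X],\quad
M_3=\frac1{J_1}\sum_{i\in\cE^3}\|d_i\|_\infty .
\]

\noindent\textbf{Step 4: Interval.} With $M_0=\sqrt{2/(J_1L)}$, report $\widehat\cI=\widehat\theta\pm\alpha^{-1/2}(M_0+M_1+M_2+M_3)$.

\subsection{Theoretical Justification}

The following consequences of Section \ref{sec:theory} show that little can be gained over $\widehat\cI$. Recall that $B=(\sum_b\rho_b^{5/3})^{-3/2}$. It equals the number of cohorts when they all have the same size.

\begin{coro}\label{coro}
Let Assumptions \ref{a:dgp} and \ref{a:size} hold. In (a) and (b), fix $\zeta>0$ and suppose that $J_0$ and $1/\pi$ exceed a constant depending on $\zeta$. The symbol $\asymp$ hides constants depending only on $\alpha$ and $\zeta$.
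\begin{enumerate}[label=\normalfont(\alph*)]
\item If $p\le T_0^{2/3}$ and $J_0\ge(J_1T_0^{2/3}p)^{1+\zeta}$, then
\[
\cL(\alpha,\pi)\asymp\frac1{\sqrt{J_1L}}+\sqrt{Kp}\,\Big(\frac{\log J_0}{T_0B\sqrt{J_1}}\Big)^{1/3}.
\]
\item If $J_0\ge(J_1T_0^{2/3})^{2+2\zeta}$, then $\cL(\alpha,0)\asymp\sqrt{K\log J_0}$.
\item Suppose the cohorts have equal size and $J_0\le T_0/6$. For every $\pi\in[0,1/10]$, up to a factor $\log^3(J_0T_0)$ and constants depending on $\alpha$, $\cL(\alpha,\pi)$ equals
\[
\frac1{\sqrt{J_1L}}+\sqrt K\,\min\bigg\{\frac{J_0}{T_0\sqrt{J_1}},\ \ \sqrt p\,\Big(\frac{\log J_0}{T_0B\sqrt{J_1}}\Big)^{1/3},\ \ \sqrt{\log J_0}\bigg\}.
\]
If instead $J_0\ge20T_0$, the same holds with the first entry of the minimum removed.
\end{enumerate}
In each case $\widehat\cI$ attains the upper bound.
\end{coro}

For the time-averaged predictands, the second term in (a) dominates once $L$ exceeds a multiple of $p^{-1/2}\{T_0B/(J_1\log J_0)\}^{1/3}$. Since $B\le J_1$, this threshold is below $T_0^{1/3}$.

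\begin{remark}[Room for improvement]
Consider the interval of CFPT with known variances and with $\cW-\cW$ as each unit's simulation set, a choice that always meets their containment condition. Under Assumption \ref{a:dgp} their Gaussian approximation is exact, so this interval is $(\alpha,0)$-valid. In the setting of (b), its worst-case length is thus at least of order $\sqrt{K\log J_0}$. Yet the guarantee $\pi=1/T_0$ can be had at the length in (a), whose second term is smaller by a power of $T_0$. By (a), only constants can be gained beyond that.
\end{remark}

\begin{remark}[Not-yet-treated donors]
CFPT exclude not-yet-treated units from the donor pool for unit-averaged predictands. Our lower bounds allow any use of those units' outcomes, while $\widehat\cI$ never uses them as donors. In the setting of (a), the exclusion therefore costs at most a constant factor in minimax length.
\end{remark}

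\section{Theoretical Foundations}\label{sec:theory}

For a general schedule, define
\begin{equation}\label{eq:psi}
\Psi=\max\Big\{\sum_b\rho_bx_b\ :\ \sum_b\frac{x_b^2}{o_b^2}\le1,\quad\sum_b\frac{x_b^2}{r_b^2}\le p,\quad\max_b|x_b|\le\sqrt{\log J_0}\Big\},
\end{equation}
where the first constraint is imposed only if $J_0\le T_0/6$. Let $\Psi_0\ge\Psi$ be the maximum without the first constraint.

One can read $\sqrt K\,x_b$ as a displacement of cohort $b$'s counterfactual. The first constraint keeps the displacement invisible in the pre-treatment data. The second keeps it from being rarer than $\pi$. The third keeps it within the range of the donors.

\begin{thm}\label{thm:all}
Let Assumptions \ref{a:dgp} and \ref{a:size} hold, with $\alpha\in(0,1/4]$ and $\pi\in[0,1/10]$. There are absolute constants $c,C>0$ such that:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\widehat\cI$ is $(\alpha,\pi)$-valid, and $\E|\widehat\cI|\le C\alpha^{-1/2}\big\{(J_1L)^{-1/2}+\sqrt K\,\Psi\big\}$ for every $w$.
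\item If $J_0\le T_0/6$ or $J_0\ge20T_0$, then
\[
\cL(\alpha,\pi)\ge c\,\Big\{\frac1{\sqrt{J_1L}}+\frac{\sqrt K\,\Psi}{\log^3(J_0T_0)}\Big\}.
\]
\end{enumerate}
\end{thm}

When $\pi=1/T_0$, the price of $\pi$ is itself logarithmic, so part (ii) cannot detect it. The next theorem removes the logarithm for large pools. Let $S=\sum_br_b^{-2}$, and note that $1\le S\le J_1T_0^{2/3}$.

\begin{thm}\label{thm:sharp}
Let Assumptions \ref{a:dgp} and \ref{a:size} hold, with $\alpha\in(0,1/4]$. For each $\zeta>0$ there are constants $c_\zeta,\pi_\zeta,J_\zeta>0$ such that, if $0\le\pi\le\pi_\zeta$, $J_0\ge J_\zeta$ and $J_0\ge(S\min\{p,S\})^{1+\zeta}$, then
\[
\cL(\alpha,\pi)\ge c_\zeta\Big\{\frac1{\sqrt{J_1L}}+\sqrt K\,\Psi_0\Big\}.
\]
The bound also holds when $\cW$ is replaced by the L1-L2 set $\{w\in\cW:\|w\|_2\le Q\}$ of CFPT, for any $Q\ge\max_br_b$.
\end{thm}

\subsection{Discussion of the Lower Bounds}

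Both proofs start from one observation. Draw $w$ from a prior that is independent of the donors. A valid interval then undercovers only on a set of pairs (weights, donors) of probability $\pi$. It must therefore keep most of its coverage under any other joint law within Kullback--Leibler divergence $cp$, including laws under which the weights depend on the donors' future. The task is to find such a law that moves $\theta$ but changes the distribution of the data by only a small constant.

For Theorem \ref{thm:sharp}, each cohort's weights are sparse, and the donors that carry them drift upward just after adoption. In a large pool the pre-treatment data do not reveal which donors these are, so the drift goes unnoticed.

That argument needs a large pool. For Theorem \ref{thm:all}(ii), the weights are compound Poisson, and we change the jump intensities so that the mean moves while the next several cumulants stay fixed. A Gaussian component on other donors smooths out the remaining cumulants. The data then look as if the weights had been translated, and we choose a translation that barely affects the pre-treatment fit.

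\subsection{Discussion of the Conditions}

The band $T_0/6<J_0<20T_0$ contains the point at which least squares starts to interpolate. Our bounds match there only when Theorem \ref{thm:sharp} applies. We do not know whether some logarithmic factor in Theorem \ref{thm:all}(ii) is necessary. The upper bound uses Gaussianity, independence and known variances, and its constants are not optimized. Its purpose is to show that the lower bounds have the right order.

\section{Conclusion}\label{sec:conc}

In a Gaussian cointegrated model, we characterized how the optimal length of a conditional SC prediction interval depends on the exceptional probability $\pi$ and on the adoption schedule. With many donors both affect the rate, so $\pi$ is better viewed as a choice to be made alongside $\alpha$. Adapting to sparse weights and to unknown dependence among the donors are natural next questions.

\appendix
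\section{Proofs}

We write $\ell=\log J_0$, $\Lambda=\log(J_0T_0)$ and $N_b=T_0\sqrt{n_b}$. Assumption \ref{a:size} gives $r_b\le1$ and $N_b^{2/3}\le T_0$, and there are at most $T_0$ cohorts. Unlabelled constants $c,C>0$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Auxiliary Results}

\begin{enumerate}[label=(F\arabic*)]
\item The $n\times n$ lower triangular matrix of ones has singular values $\lambda_f=1/(2\sin\vartheta_f)$, where $\vartheta_f=\frac{2f-1}{2n+1}\arcsin1$ and $1\le f\le n$. They decrease in $f$ and satisfy $n/(4f)\le\lambda_f\le2n/f$ and $\sum_{f>q}\lambda_f^2\le8n^2/(q+1)$. Hence, after a nonrandom rotation of $\R^n$, a matrix whose columns are independent standard Gaussian random walks has rows $\lambda_fg_f'$, with $g_f$ independent standard normal vectors.
\item If $z$ is standard normal and $M\succeq0$, then $\P\{z'Mz>(2+3x)\tr M\}\le e^{-x}$ for $x>0$. This follows from Laurent and Massart (2000, Lemma 1).
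\item If $G$ is an $n\times d$ standard Gaussian matrix and $n\ge d+2$, then $\E\tr(G'G)^{-1}=d/(n-d-1)$.
\item If $G$ is a $q\times J_0$ standard Gaussian matrix, then $\E\sup_{\|\delta\|_1\le2}(\|G\delta\|-\sqrt q\|\delta\|)^2\le C\ell$. This is the tail form of the matrix deviation inequality (Liaw et al., 2017), applied to the $\ell_1$ ball and integrated.
\item If $U\neq0$ is a polynomial of degree at most two in a Gaussian vector, then $\P\{|U|\le x(\E U^2)^{1/2}\}\le C\sqrt x$ (Carbery and Wright, 2001).
\item Let $\gamma$ be the standard normal law, $z\sim\gamma$ independent of $U$, and $\eta\in[0,1]$. Then $\KL(\eta U+\sqrt{1-\eta^2}\,z\,\|\,\gamma)\le\eta^2\KL(U\|\gamma)$. This is entropy decay for the Ornstein--Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5).
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:all}(i)}

\begin{lem}\label{lem:gamma}
If $1\le n\le9T_0/\ell$ and $\varsigma^2\le1/n$, then $\E\Gamma(\varsigma z)\le C\{\ell/(T_0\sqrt n)\}^{2/3}$.
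\end{lem}

\begin{proof}
Rotate as in (F1); the rotated $z$ is again standard normal. Fix $1\le q\le\lfloor T_0/2\rfloor$, and let $G$ have rows $g_1',\dots,g_q'$. Any $\delta$ in the definition of $\Gamma(\varsigma z)$ satisfies
\[
\sum_{f\le q}\lambda_f^2(g_f'\delta)^2\le2\varsigma\sum_{f\le q}z_f\lambda_fg_f'\delta+4\varsigma U,\qquad U=\Big\|\sum_{f>q}z_f\lambda_fg_f\Big\|_\infty .
\]
Applying $2ab\le2a^2+b^2/2$ to the first sum on the right gives $\lambda_q^2\|G\delta\|^2\le4\varsigma^2\sum_{f\le q}z_f^2+8\varsigma U$. Conditioning on $z$ shows that $\E U\le CT_0\sqrt{\ell/q}$. By (F1) and (F4),
\[
\E\Gamma(\varsigma z)\le C\Big(\frac\ell q+\frac{q^2}{nT_0^2}+\frac{\sqrt{q\ell}}{T_0\sqrt n}\Big).
\]
The number $q_*=(\ell nT_0^2)^{1/3}$ lies in $[1,3T_0]$, so we may take $q$ within an absolute factor of it. All three terms then have the stated order.
\end{proof}

\emph{Validity.} By \eqref{eq:decomp}, $\widehat\theta-\theta$ is the sum of $-\bar u$ and one term for each class. We bound the conditional root mean square of each term given $\cH$. For $\bar u$ it is $M_0$. For class 1 it is $M_1$, because the least squares errors are conditionally independent $\N(0,(\mathbf X'\mathbf X)^{-1})$. For class 3 it is at most $M_3$, because $|d_i'w^{[i]}|\le\|d_i\|_\infty$.

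The class 2 term is $J_1^{-1}\sum_t\mu_tv_t'(\widehat w_t-w_t)$, where $w_t=\sum_{i\in\cE^2}\omega_{it}w^{[i]}/\mu_t\in\cW$. Its conditional second moment is $v'Mv$. Here $v$ stacks the $v_t$ with $t>T_0/2$, and $M\succeq0$ depends only on $\mathbf X$ and $w$, so $M$ is independent of $v$. The basic inequality bounds $\|\widehat w_t-w_t\|^2$ by $\Gamma$ evaluated at the pooled noise. Hence $4p\tr M\le M_2^2$. Since $p>2$, (F2) gives $v'Mv\le M_2^2$ with probability at least $1-\pi$. On that event, the Minkowski and Chebyshev inequalities give conditional coverage at least $1-\alpha$.

\emph{Length.} Each $d_i$ is independent of $\mathbf X$ and has independent centered normal coordinates of variance at most $K$. Thus $\E M_3\le C\sqrt{K\ell}\sum_{\cB_3}\rho_b$.

If $J_0\le T_0/6$, then $q=2J_0+1\le\lfloor T_0/2\rfloor$ and $\mathbf X'\mathbf X\succeq\lambda_q^2G'G$. By (F3), $\E\tr(\mathbf X'\mathbf X)^{-1}\le CJ_0^2/T_0^2$. Thus $\E M_1^2\le CK\sum_{\cB_1}\rho_b^2o_b^2$.

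At most nine cohorts contribute to any $\mu_t$, and each cohort contributes at no more than $3K$ dates. Hence $\mu_t\le9T_0/\ell$ and $\sum_t\mu_t^{5/3}\le CK\sum_{\cB_2}n_b^{5/3}$. Since $\varsigma_t^2\le1/\max\{\mu_t,1\}$, Lemma \ref{lem:gamma} gives
\[
\E M_2^2\le\frac{Cp}{J_1^2}\Big(\frac{\ell}{T_0}\Big)^{2/3}\sum_t\mu_t^{5/3}\le CKp\sum_{b\in\cB_2}\rho_b^2r_b^2 .
\]

It remains to show that the minimum of \eqref{eq:partition} is at most $3\Psi$. By convex duality there is a decomposition $\rho=\rho^{(1)}+\rho^{(2)}+\rho^{(3)}$ with
\[
\Psi=\|(\rho^{(1)}_bo_b)_b\|+\sqrt p\,\|(\rho^{(2)}_br_b)_b\|+\sqrt\ell\,\|\rho^{(3)}\|_1,
\]
in which the part belonging to an absent constraint is zero. Assign each $b$ to a class $a$ with $\rho_b^{(a)}\ge\rho_b/3$. This partition has value at most $3\Psi$. \qed

\subsection{Preliminaries for the Lower Bounds}

We may assume $\pi>0$, because $\cL(\alpha,0)\ge\cL(\alpha,\pi)$ and both $\Psi$ and $\Psi_0$ are constant for $p\ge\ell S$. Fix a valid interval $\cI$. Its unconditional coverage is at least $0.65$. For fixed $w$, $\theta$ is normal given the data, with variance $1/(J_1L)$. Bounding the normal density gives
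\begin{equation}\label{eq:noise}
\E_w|\cI|\ge(J_1L)^{-1/2}.
\end{equation}

\begin{lem}\label{lem:change}
Let $\P_0$ and $\P_1$ be joint laws of $(w,X)$, where $X=(X_1,\dots,X_T)$. Under both, let $Y_{it}(\infty)=X_t'w^{[i]}+u_{it}$ with independent standard normal errors. Suppose that:
\begin{enumerate}[label=\normalfont(\roman*),noitemsep]
\item under $\P_0$, $w$ is independent of $X$, and $X$ is as in Assumption \ref{a:dgp};
\item $w\in\cW^{J_1}$ with probability at least $0.99$ under each law;
\item $\KL(\P_1\|\P_0)\le p/400$.
\end{enumerate}
Then $\P_0(\theta\in\cI)\ge0.64$ and $\P_1(\theta\in\cI)\ge0.55$.
\end{lem}

\begin{proof}
Let $F$ be the set of $(w,X)$ with $w\in\cW^{J_1}$ at which the conditional coverage is below $1-\alpha$. Validity and Fubini's theorem give $\P_0(F)\le\pi$. The Donsker--Varadhan inequality, applied to $(p/4)\mathbf 1_F$, gives
\[
\tfrac p4\,\P_1(F)\le\KL(\P_1\|\P_0)+\pi(e^{p/4}-1)\le\tfrac p{400}+\tfrac p4\,\pi^{3/4}.
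\]
So $\P_1(F)\le0.19$. Finally, $\P_a(\theta\notin\cI)\le\alpha+\P_a(F)+0.01$ for $a=0,1$.
\end{proof}

In both constructions, all units in cohort $b$ share one weight vector. Let $\bar Y_b$ be the cohort's average untreated path, whose noise has variance $1/n_b$. The deviations of the units from $\bar Y_b$ are independent of $(w,X,\bar Y_b)$ and have the same law under $\P_0$ and $\P_1$.

Put $t_b=T_0+bh-1$. For $i\in\cE_b$ we have $T_i-1\le t_b$ and $t_b+h-T_i\le2h-2\le(K-1)/2$. Therefore
\begin{equation}\label{eq:dates}
\begin{gathered}
\text{every pre-treatment date of $i$ is at most $t_b$, and}\\
\text{$T_i+k\ge t_b+h$ for at least half of the $k\in\mathcal K$.}
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\zeta'=\zeta/(1+\zeta)$, so that $S\min\{p,S\}\le J_0^{1-\zeta'}$. Choose $C_1\ge1$ with $13C_1^{-3/2}\le\zeta'/4$, and then $c_1>0$ with $c_1^2\le\min\{\zeta'/4,1/(400C_1)\}$. Let $x\ge0$ attain $\Psi_0$, and set
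\[
s_b=\lceil C_1r_b^{-2}\rceil,\qquad\eta_b=c_1x_b,\qquad M=\Big\lfloor J_0\Big/\sum_bs_b\Big\rfloor .
\]
Since $s_b\le2C_1r_b^{-2}$, we have $M\ge J_0/(4C_1S)\ge1$ when $J_\zeta$ is large.

\medskip\noindent\emph{Step 1: The two laws.}
Give cohort $b$ its own $s_b$ groups of $M$ donors, with all groups disjoint. Select one donor uniformly from each group, independently, and let $\mathcal S_b$ be the selected set. The cohort's weight vector is $\mathbf 1_{\mathcal S_b}/s_b$. It lies in $\cW$ and has Euclidean norm at most $r_b$, so the whole argument also applies to the L1-L2 set.

Under $\P_0$ the donors follow Assumption \ref{a:dgp}. Under $\P_1$ we add $\eta_b/\sqrt h$ to $v_{jt}$ for all $j\in\mathcal S_b$ and $t_b<t\le t_b+h$. Then
\begin{equation}\label{eq:klprior}
\KL(\P_1\|\P_0)=\tfrac12\sum_bs_b\eta_b^2\le\tfrac1{400}\sum_b\frac{x_b^2}{r_b^2}\le\tfrac1{400}\min\{p,\ell S\},
\end{equation}
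so Lemma \ref{lem:change} applies.

\medskip\noindent\emph{Step 2: The data cannot tell the laws apart.}
Enlarge the data by revealing $Y_{it}(\infty)$ for all $i\in\cE_b$ and $t\le t_b$. Fix a cohort and drop the index $b$ from $s,n,\mathcal S$. Let $V$ be the innovations of its $sM$ donors up to $t_b$, and let $\bar Y$ be its average path up to $t_b$. Let $g$ be $h^{-1/2}$ times the sum of these donors' innovations over $(t_b,t_b+h]$.

The triples $(V,\bar Y,g)$ are independent across cohorts. The rest of the enlarged data can be written in terms of variables that are independent of the triples and have the same law under $\P_0$ and $\P_1$. Also $g=\eta\mathbf 1_{\mathcal S}+z$, with $z\sim\gamma$ independent of $(\mathcal S,V,\bar Y)$, where $\eta=0$ under $\P_0$ and $\eta=\eta_b$ under $\P_1$. So the divergence between the two laws of the enlarged data is $\sum_bH_b(\eta_b)$, where
\[
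H_b(\eta)=\E\,\KL\big(\text{law of }\eta\mathbf 1_{\mathcal S}+z\text{ given }(V,\bar Y)\ \big\|\ \gamma\big).
\]

Let $\mathbb Q$ make $V$, $\bar Y$ and $g$ independent, with their $\P_0$ marginals. Let $\Lambda_{\mathcal S}$ be the density of $(V,\bar Y,\eta\mathbf 1_{\mathcal S}+z)$ given $\mathcal S$ with respect to $\mathbb Q$. By the chain rule and Jensen's inequality,
\[
H_b(\eta)\le\log\E_{\mathcal S,\mathcal S'}\E_{\mathbb Q}[\Lambda_{\mathcal S}\Lambda_{\mathcal S'}],
\]
where $\mathcal S'$ is an independent copy of $\mathcal S$.

Rotate as in (F1). Given $\mathcal S$, coordinate $f$ of $\bar Y$ is $\lambda_fU_f/\sqrt s$ plus $\N(0,1/n)$ noise, where $U_f=g_f'\mathbf 1_{\mathcal S}/\sqrt s\sim\N(0,1)$. Its standardized version $y_f$ has squared correlation $\varrho_f=\lambda_f^2/(\lambda_f^2+s/n)$ with $U_f$. By Mehler's formula, this coordinate contributes to $\Lambda_{\mathcal S}$ the factor $\sum_{a\ge0}\varrho_f^{a/2}\mathsf h_a(U_f)\mathsf h_a(y_f)$, where the $\mathsf h_a$ are the orthonormal Hermite polynomials. Put $O=|\mathcal S\cap\mathcal S'|$. The versions of $U_f$ for $\mathcal S$ and $\mathcal S'$ have correlation $O/s$, so
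\[
\E_{\mathbb Q}[\Lambda_{\mathcal S}\Lambda_{\mathcal S'}]=e^{\eta^2O}\prod_f\Big(1-\varrho_f\frac Os\Big)^{-1}
\le\exp\Big\{\eta^2O+\frac Os\sum_f\log\Big(1+\frac{n\lambda_f^2}s\Big)\Big\}.
\]
The inequality uses the convexity of $y\mapsto-\log(1-\varrho_fy)$ on $[0,1]$.

Now $\lambda_f\le4T_0/f$ and $\int_0^\infty\log(1+a^2/y^2)\,dy\le3.2a$. So the last sum is at most $13N_b/\sqrt s$. Moreover $13N_bs^{-3/2}\le13C_1^{-3/2}\ell\le\zeta'\ell/4$. Since $O$ is binomial with parameters $s$ and $1/M$,
\[
H_b(\eta)\le s\,e^{\eta^2}J_0^{\zeta'/4}/M .
\]
For $\eta\le1$, (F6) with $U=\mathbf 1_{\mathcal S}+z$ gives $H_b(\eta)\le\eta^2H_b(1)$. Hence $H_b(\eta)\le s\eta^2e^{1+\eta^2}J_0^{\zeta'/4}/M$ for every $\eta\ge0$. Using $\eta_b^2\le\zeta'\ell/4$ and \eqref{eq:klprior},
\[
\sum_bH_b(\eta_b)\le C\,C_1\,\ell\,J_0^{\zeta'/2}\,\frac{S\min\{p,S\}}{J_0}\le C\,C_1\,\ell\,J_0^{-\zeta'/2}.
\]
For $J_\zeta$ large, Pinsker's inequality shows that the two laws of the data are within $0.01$ in total variation.

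\medskip\noindent\emph{Step 3: The predictand moves.}
By \eqref{eq:dates}, $\omega_{it}\ge1/2$ for $i\in\cE_b$ and $t_b<t\le t_b+h$. By \eqref{eq:decomp}, $\theta-A$ is normal given $w$. Its mean is $0$ under $\P_0$. Under $\P_1$ its mean is a nonrandom number
\[
\Delta\ge\tfrac12\sqrt h\sum_b\rho_b\eta_b\ge\tfrac14c_1\sqrt K\,\Psi_0 .
\]
Because the cohorts use disjoint donors, its standard deviation is at most $\sqrt K\,\bar r+\sqrt{2/(J_1L)}$, where $\bar r^2=\sum_b\rho_b^2r_b^2$.

The vector with entries $\sqrt{\min\{p,\ell\}}\,\rho_br_b^2/\bar r$ is feasible for $\Psi_0$, so $\Psi_0\ge\sqrt{\min\{p,\ell\}}\,\bar r$. Hence $\sqrt K\,\bar r\le\Delta/20$ when $\pi_\zeta$ is small and $J_\zeta$ is large. If $\sqrt{2/(J_1L)}>\Delta/20$, the theorem follows from \eqref{eq:noise}. Otherwise the standard deviation is at most $\Delta/10$, and Lemma \ref{lem:change} gives
\[
\P_0(\inf\cI\le A+\Delta/3)\ge0.63,\qquad\P_1(\sup\cI\ge A+2\Delta/3)\ge0.54 .
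\]
Both events depend only on the data. By Step 2, they hold together with $\P_0$-probability at least $0.16$. Thus $\sup_w\E_w|\cI|\ge0.16\,\Delta/3$. Together with \eqref{eq:noise}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:all}(ii)}

Let $m=\lfloor J_0/5\rfloor\ge J_0/9$. Call donors $1,\dots,2m$ \emph{active}, donors $2m+1,\dots,4m$ \emph{masking}, and donor $J_0$ the \emph{reserve}. Group the active donors into $m$ pairs, and likewise the masking donors. Let $x\ge0$ attain $\Psi$, and put $\eta_b=c_0\Lambda^{-3}x_b$. The absolute constants $C_2,C_3,C_4$ below are chosen large, in that order, and then $c_0$ is chosen small.

\medskip\noindent\emph{Step 1: Masking.}
Let $W_q$ be the $T\times q$ matrix of within-pair differences of the paths of the first $q$ masking pairs. For active $j$, let $y_j\in\R^T$ be the path of donor $j$ minus that of the reserve. We claim that the following holds on an event $\mathcal G_1$ of probability at least $0.99$: for every active $j$ and every power of two $q\le\min\{m,T_0\}$, some $\beta\in\R^q$ satisfies
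\begin{equation}\label{eq:mask}
\|\beta\|^2+qT_0^{-2}\|y_j-W_q\beta\|^2\le C\Lambda^2 .
\end{equation}

After rotation, $y_j$ has entries $\sqrt2\lambda_fz_f$ and $W_q$ has rows $\sqrt2\lambda_fg_f'$, with all $z_f$ and $g_f$ independent standard normal. Let $q'=\lfloor(q-1)/2\rfloor$. Take for $\beta$ the least-norm solution of $g_f'\beta=z_f$ for $f\le q'$, with $\beta=0$ if $q'=0$. By (F3), $\E\|\beta\|^2\le1$. Hence
\[
\E\|y_j-W_q\beta\|^2\le4\sum_{f>q'}\lambda_f^2\le CT_0^2/q .
\]
Given $W_q$, the left side of \eqref{eq:mask} is a nonnegative quadratic form in $z$ whose matrix does not depend on $j$. By (F2), its maximum over $j$ has expectation at most $C\Lambda$. Summing over the at most $C\Lambda$ values of $q$ and applying Markov's inequality proves the claim.

Let $q_b$ be the largest power of two not exceeding $\min\{m,N_b^{2/3}\}$. Define
\[
\kappa_b=\frac1{C_2q_b\sqrt\Lambda},\qquad
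\Omega_b=\frac{I}{n_b}+\kappa_b^2W_{q_b}W_{q_b}',\qquad
R_b=C_3\Lambda^{3/2}\frac{N_b}{\sqrt{q_b}} .
\]
For all $y$ and $\beta$, we have $y'\Omega_b^{-1}y\le n_b\|y-W_{q_b}\beta\|^2+\|\beta\|^2/\kappa_b^2$. Also $q_b^2\le N_b^2/q_b$. So on $\mathcal G_1$,
\begin{equation}\label{eq:R}
\|\Omega_b^{-1/2}y_j\|\le R_b\quad\text{for all $b$ and all active $j$.}
\end{equation}

\medskip\noindent\emph{Step 2: The law $\P_0$.}
Set $D=\lceil C_4\Lambda\rceil$, $\varepsilon_b=1/(eD^2R_b)$, and $\nu_{ba}=1/(16Dm\varepsilon_ba^2)$ for $a=1,\dots,D$. Draw the weights of cohort $b$ as follows, with all draws independent.
\begin{itemize}[noitemsep]
\item Each of the first $q_b$ masking pairs gets weights $1/(8q_b)\pm\kappa_bz$, with its own $z\sim\N(0,1)$.
\item Active donor $j$ gets weight $\sum_{a=1}^D\varepsilon_ba^2P_{bja}$, where $P_{bja}$ is Poisson with mean $\nu_{ba}$.
\item The reserve gets weight $3/4-U_b$, where $U_b$ is the total active weight. All other donors get zero.
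\end{itemize}
The weights sum to one. For $C_2$ large, all masking weights are nonnegative with probability at least $0.995$.

We have $\sum_{j,a}\nu_{ba}\varepsilon_ba^2=1/8$. Suppose the Poisson means are changed to any values in $[0,2\nu_{ba}]$. Then $U_b$ has mean at most $1/4$ and jumps of size at most $1/(eR_b)$. Chernoff's bound gives
\[
\P(U_b>3/4)\le\exp\{eR_b[(e-1)/4-3/4]\}\le e^{-R_b/2}.
\]
Since $R_b\ge C_3\Lambda$, these probabilities sum to at most $0.005$ for $C_3$ large. So condition (ii) of Lemma \ref{lem:change} holds under $\P_0$, and under any such change of means.

\medskip\noindent\emph{Step 3: The translation to be imitated.}
Let $Z_t\in\R^m$ collect the within-pair differences of the active donors. Apply (F1) to periods $1,\dots,t_b$, so that $\sum_{t\le t_b}(Z_t'\delta)^2=2\sum_{f\le t_b}\lambda_f^2(g_f'\delta)^2$. Let $\Pi_b$ project onto the orthogonal complement of the $g_f$ with $f\le\min\{t_b,\lfloor m/2\rfloor\}$. Its rank is at least $m/2$. Define
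\[
\delta_b=\frac{\eta_b}m\,\Pi_b\frac{Z_{t_b+h}-Z_{t_b}}{\sqrt{2h}},\qquad
\xi_{bt}=Z_t'\delta_b,\qquad
\Delta_b=\frac1{n_bL}\sum_{i\in\cE_b}\ \sum_{k\in\mathcal K:\,T_i+k>t_b}\xi_{b(T_i+k)} .
\]
The vector $(Z_{t_b+h}-Z_{t_b})/\sqrt{2h}$ is standard normal and independent of the donors up to $t_b$. This has three consequences.

First, $\E\|\delta_b\|^2\le\eta_b^2/m$. On an event $\mathcal G_2$ of probability at least $0.99$, we have $\|\delta_b\|_\infty\le C\eta_b\sqrt\Lambda/m$ for all $b$. Since $\eta_b\le c_0\Lambda^{-5/2}$, this bound is at most $1/(32Dm)$ for $c_0$ small.

Second, $\E\sum_{t\le t_b}\xi_{bt}^2\le(2\eta_b^2/m)\sum_{\lfloor m/2\rfloor<f\le t_b}\lambda_f^2\le C\eta_b^2T_0^2/m^2$. If $J_0\ge20T_0$, then $\lfloor m/2\rfloor\ge T$ and the sum over $f$ is empty. If $J_0\le T_0/6$, the first constraint in \eqref{eq:psi} applies. In both cases
\begin{equation}\label{eq:pre}
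\E\sum_bn_b\sum_{t\le t_b}\xi_{bt}^2\le Cc_0^2 .
\end{equation}

Third, condition on the donors up to $t_b$. For $t>t_b$, the conditional mean of $\xi_{bt}$ is $(\eta_b/m)\,\mathrm{rank}(\Pi_b)\sqrt{2/h}\,\min\{t-t_b,h\}$. By \eqref{eq:dates}, $\Delta_b$ is a Gaussian polynomial of degree two with conditional mean at least $\eta_b\sqrt K/6$. By (F5), $|\Delta_b|\ge c\eta_b\sqrt K$ with probability at least $0.995$. By Markov's inequality, with probability at least $0.99$ the cohorts for which this fails carry at most half of $\sum_b\rho_b\eta_b$.

Now change the sign of $\delta_b$ whenever $\Delta_b<0$, and set all $\delta_b=0$ outside $\mathcal G_1\cap\mathcal G_2$. Redefine $\xi_{bt}$ and $\Delta_b$ accordingly. The bounds on the norms of $\delta_b$ and \eqref{eq:pre} still hold, and
\begin{equation}\label{eq:Delta}
\Delta:=\sum_b\rho_b\Delta_b\ge c\,c_0\,\Lambda^{-3}\sqrt K\,\Psi\quad\text{with probability at least }0.97 .
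\end{equation}
Let $\tilde\delta_b\in\R^{2m}$ assign each coordinate of $\delta_b$ to the first member of its pair, and its negative to the second. Then $\sum_j\tilde\delta_{bj}y_j=\xi_b:=(\xi_{bt})_{t\le T}$.

\medskip\noindent\emph{Step 4: The law $\P_1$.}
Let $\phi_a=\prod_{a'\ne a}a'^2/(a'^2-a^2)$, where $a'$ ranges over $1,\dots,D$. These are the Lagrange coefficients for evaluating a polynomial at zero from its values at $1^2,\dots,D^2$. Hence
\begin{equation}\label{eq:match}
\sum_a\phi_a=1,\qquad\sum_a\phi_aa^{2n}=0\quad(1\le n\le D-1),\qquad
|\phi_a|=\frac{2(D!)^2}{(D-a)!\,(D+a)!}\le2 .
\end{equation}
Under $\P_1$, the donors keep their law. Given the donors, the weights are drawn as in Step 2, except that $P_{bja}$ has mean $\nu_{ba}+\dot\nu_{bja}$, where
\[
\dot\nu_{bja}=\frac{\tilde\delta_{bj}\,\phi_a}{\varepsilon_ba^2}.
\]
Since $|\tilde\delta_{bj}|\le1/(32Dm)$, we have $|\dot\nu_{bja}|\le\nu_{ba}$, as Step 2 requires.

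The divergence between Poisson laws with means $\nu+\dot\nu$ and $\nu$ is at most $\dot\nu^2/\nu$. Therefore
\[
\KL(\P_1\|\P_0)\le C\sum_b\frac{Dm\,\E\|\delta_b\|^2}{\varepsilon_b}\le C\Lambda^{9/2}\sum_b\eta_b^2\frac{N_b}{\sqrt{q_b}} .
\]
If $m\ge N_b^{2/3}$, then $N_b/\sqrt{q_b}\le2N_b^{2/3}\le2\Lambda^{2/3}r_b^{-2}$. Otherwise $N_b/\sqrt{q_b}\le2N_b/\sqrt m\le2N_b^2/m^2\le Co_b^{-2}$. In this second case $m<T_0$, so $J_0<20T_0$ and the first constraint in \eqref{eq:psi} is in force. Hence $\KL(\P_1\|\P_0)\le Cc_0^2(p+1)\le p/400$ for $c_0$ small, and Lemma \ref{lem:change} applies.

\medskip\noindent\emph{Step 5: The change of means acts as a translation.}
Condition on donors in $\mathcal G_1\cap\mathcal G_2$; elsewhere the two laws agree and $\xi_b=0$. Fix $b$. Up to a fixed vector, $\Omega_b^{-1/2}\bar Y_b$ equals
\[
\sum_{j,a}P_{bja}\,\chi_{ja}+z,\qquad\chi_{ja}=\varepsilon_ba^2\,\Omega_b^{-1/2}y_j,
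\]
where $z\sim\gamma$ combines the errors and the masking weights, and is independent of the counts. By \eqref{eq:R}, $\|\chi_{ja}\|\le\varepsilon_ba^2R_b\le1/e$. By \eqref{eq:match}, $\bar\chi:=\sum_{j,a}\dot\nu_{bja}\chi_{ja}=\Omega_b^{-1/2}\xi_b$.

Take a measurable $\varphi:\R^T\to[0,1]$ and let $\psi(y)=\E\varphi(y+z)$. Differentiating the Gaussian density shows that the $n$-th derivative of $\psi$ along a vector $\chi$ is at most $\sqrt{n!}\,\|\chi\|^n$ in absolute value. For $s\in[0,1]$, give the counts means $\nu_{ba}+s\dot\nu_{bja}$, and put
\[
\Xi_s=\sum_{j,a}P_{bja}\chi_{ja}+(1-s)\bar\chi,\qquad F(s)=\E\psi(\Xi_s).
\]
For a Poisson variable $P$ with mean $\nu$ and bounded $f$, $\partial_\nu\E f(P)=\E[f(P+1)-f(P)]$. Thus
\[
F'(s)=\E\sum_{j,a}\dot\nu_{bja}\big\{\psi(\Xi_s+\chi_{ja})-\psi(\Xi_s)-\chi_{ja}'\nabla\psi(\Xi_s)\big\}.
\]
Expand $\psi$ around $\Xi_s$ to order $D$. For fixed $j$ and $2\le n\le D$, the terms of order $n$ sum to a multiple of $\sum_a\phi_aa^{2(n-1)}$, which is zero by \eqref{eq:match}. Only the remainder is left, so
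\[
|F'(s)|\le\sum_{j,a}\nu_{ba}\|\chi_{ja}\|^{D+1}\le e^{-D}R_b\sum_{j,a}\nu_{ba}\varepsilon_ba^2\le e^{-D}R_b .
\]
Given the donors, the law of $\bar Y_b$ under $\P_1$ is therefore within $e^{-D}R_b$ in total variation of the law of $\bar Y_b+\xi_b$ under $\P_0$.

The cohorts are conditionally independent, and $\sum_be^{-D}R_b\le C_3\Lambda^{3/2}T_0^{5/2}e^{-D}\le0.01$ for $C_4$ large. So the law of $(X,Y(\infty))$ under $\P_1$ is within $0.01$ of the law of $(X,Y(\infty)+\xi)$ under $\P_0$, where $\xi$ adds $\xi_{bt}$ to every unit of cohort $b$ at every date $t$.

\medskip\noindent\emph{Step 6: Conclusion.}
Now delete the entries $\xi_{bt}$ with $t\le t_b$. Given $(w,X)$, this shifts a standard normal array by a vector of squared norm $\sum_bn_b\sum_{t\le t_b}\xi_{bt}^2$. By \eqref{eq:pre} and Pinsker's inequality, it costs at most another $0.01$ in total variation for $c_0$ small.

By \eqref{eq:dates}, the remaining shift leaves the pre-treatment data, and hence $\cI$, unchanged. It increases $\theta$ by $\Delta$. Lemma \ref{lem:change} then gives
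\[
\P_0(\theta\in\cI)\ge0.64,\qquad\P_0(\theta+\Delta\in\cI)\ge\P_1(\theta\in\cI)-0.02\ge0.53 .
\]
With $\P_0$-probability at least $0.13$, both events occur, the inequality in \eqref{eq:Delta} holds, and $w\in\cW^{J_1}$. Since $w$ is independent of the donors under $\P_0$,
\[
\sup_{w\in\cW^{J_1}}\E_w|\cI|\ge0.13\,c\,c_0\,\Lambda^{-3}\sqrt K\,\Psi .
\]
Together with \eqref{eq:noise}, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{coro}}

Since $S\le J_1T_0^{2/3}$, Theorem \ref{thm:sharp} applies in (a) and (b). Theorem \ref{thm:all}(i) matches it because $\Psi\le\Psi_0$. It remains to compute the maxima.

In (a), the maximizer under the second constraint alone is $x_b=\sqrt p\,\rho_br_b^2/\bar r$, where $\bar r^2=\sum_b\rho_b^2r_b^2$. It satisfies $x_b\le\sqrt p\,r_b\le\sqrt\ell$ because $p\le T_0^{2/3}$. So $\Psi_0=\sqrt p\,\bar r$, and
\[
\bar r^2=\Big(\frac{\ell}{T_0\sqrt{J_1}}\Big)^{2/3}\sum_b\rho_b^{5/3}=\Big(\frac{\ell}{T_0B\sqrt{J_1}}\Big)^{2/3}.
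\]
In (b), $\Psi_0=\sqrt\ell$. In (c), symmetry and convexity show that \eqref{eq:psi} has a maximizer with equal coordinates. This gives the stated minimum, and Theorem \ref{thm:all} applies. \qed

\section*{References}
\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review} 93.
\item Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111.
\item Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Barber, R. F., Cand\`es, E., Ramdas, A. and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference} 10.
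\item Ben-Michael, E., Feller, A. and Rothstein, J. (2022). Synthetic controls with staggered adoption. \emph{Journal of the Royal Statistical Society B} 84.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45.
\item Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8.
\item Cattaneo, M. D., Feng, Y., Palomba, F. and Titiunik, R. (2022). Uncertainty quantification in synthetic controls with staggered treatment adoption. arXiv:2210.05026.
\item Cattaneo, M. D., Feng, Y. and Titiunik, R. (2021). Prediction intervals for synthetic control methods. \emph{Journal of the American Statistical Association} 116.
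\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\item Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28.
\item Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society B} 76.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.
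\item Ma, T., Verchand, K. and Samworth, R. (2024). High-probability minimax lower bounds. arXiv:2406.13447.
\item Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics} 242.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}.
\item Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.
\item Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{Asian Conference on Machine Learning}.
\item Wijler, E. (2022). A restricted eigenvalue condition for unit-root non-stationary data. arXiv:2208.12990.
\end{description}

\end{document}
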